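\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\title[Consensus control of fast swarms]{Sharp lower bounds for optimal consensus control of fast swarms on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bbs}{\mathbb S}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}
\newcommand{\bu}{\mathbf u}
\newcommand{\br}{\mathbf r}

\begin{document}


\begin{abstract}
In this paper, we study how far optimal control can speed up consensus in the second order swarm sphere model when the initial speeds are far apart. We prove that every control costs at least $\cT-C\sqrt{1+\cT}$, where $\cT$ is an explicit minimum over binary trees built on the initial speeds. The constant $C$ depends only on the number of particles, the control penalty and a bound on the friction and coupling per unit mass. The bound is attained, up to an error of the same order, by particles travelling in one direction along a great circle. For such swarms and weak friction, rescaled optimal trajectories converge along subsequences to clusters that merge according to an optimal tree. On the circle, the same formula with signed velocities gives the optimal cost, up to the same error, for all initial data. Finally, for fixed positive friction $\gamma$, mass $m$ and pairwise distinct speeds proportional to $V$, we show in every dimension that optimal control changes the time-integrated variance by only $O(1)$ before the time $(m/\gamma)\log V$.
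\end{abstract}

\maketitle

\section{Introduction}
The synchronization of oscillators and the alignment of headings are both described by particles that attract each other on a sphere. A standard example is the swarm sphere model \cite{Lo}, whose version with inertia was studied in \cite{HK}. Huang and Park \cite{HP} added control signals $\bu=(u_1,\dots,u_N)\in L^2(0,T;\R^{dN})$ to it and considered the system
\begin{equation}\label{sys}
\begin{cases}
\dot x_i=v_i,\\
\dot v_i=-\|v_i\|^2x_i-av_i+P_i(b\bar x+u_i),\\
x_i(0)=x_i^0\in\bbs^{d-1},\quad v_i(0)=v_i^0\in T_{x_i^0}\bbs^{d-1},\quad i\in[N]:=\{1,\dots,N\}.
\end{cases}
\end{equation}
Here $N,d\ge2$, $\bar x=\frac1N\sum_jx_j$, and $P_i$ is the orthogonal projection onto $x_i^\perp$. The constants $a=\gamma/m\ge0$ and $b=\kappa/m\geq0$ are the friction and the coupling strength per unit mass. For a penalty $\lambda>0$, the problem is
\begin{equation}\label{cost}
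\cV_T:=\inf_{\bu}\cJ_T(\bu),\qquad \cJ_T(\bu):=\int_0^T\Big(D+\frac\lambda N\|\bu\|^2\Big)\dd t,
\end{equation}
where $D$ is the variance of the positions,
\[
D:=\frac1N\sum_i\|x_i-\bar x\|^2=\frac1{N^2}\sum_{i,j}\big(1-\la x_i,x_j\ra\big).
\]
In \cite{HP}, optimal controls are obtained under a smallness condition which forces $T\max_i\|v_i^0\|<1$, the Pontryagin system is derived, and simulations show that the control accelerates consensus. In the present work we ask how far this acceleration extends to fast swarms.

The obstacle is that particles with different speeds keep overtaking each other, so that their positions are uncorrelated on average. Although \eqref{cost} does not involve the velocities, the controller has to equalize speeds first, and it has to choose the order in which to do so. Our main result, Theorem \ref{main}, gives the price of this. For all initial data,
\[
\cV_T\ge\cT-C\sqrt{1+\cT},
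\]
where $\cT$ is an explicit function of the speeds $r_i=\|v_i^0\|$ that does not involve $\kappa$, and $C$ depends only on $N$, $\lambda$ and an upper bound for $a,b$. Without friction and for a sufficiently long horizon it reads
\[
\cT=\frac{\sqrt{2\lambda}}{N^2}\min_\tau\sum_{i\ne j}\frac{|r_i-r_j|}{\sqrt{p_\tau(i,j)}}.
\]
Here $\tau$ ranges over the binary trees whose leaves are the speeds in increasing order, and $p_\tau(i,j)$ is the fraction of particles in the smallest subtree containing $i$ and $j$. For every list of speeds, the matching upper bound holds when the particles travel in one direction along a great circle. For $d=2$, which is the Kuramoto model with inertia, we obtain both bounds for all data by using signed velocities. Section \ref{sec:3} describes the optimal trajectories, for such great circle data under weak friction and for data with distinct speeds under fixed friction. We do not determine the leading constant of $\cV_T$ for general data when $d\ge3$ and the friction is weak.

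Consensus control was developed for Cucker--Smale type models in \cite{BBCK,CFPT}. More recent work includes turnpike estimates in Euclidean space \cite{HZ} and mean-field limits of controlled diffusive models on the circle and the sphere \cite{CWZ,JK}. For first order Kuramoto oscillators with a power constraint, \cite{OK} gives a lower bound on the synchronization time that is exact for $N=2$. We are not aware of an earlier sharp lower bound for \eqref{sys}--\eqref{cost}. High energy asymptotics for the damping of linear oscillators are obtained in \cite{FO}. Control systems with one fast angle are averaged in \cite{BP}, and the resonances that arise with two angles are examined numerically in \cite{DCP}. In our problem the whole gain comes from staying on resonances.

The closest work to our reduced problem is that of Goldman \cite{Go}, who found a dyadic minimizer for a branched transport functional that counts clusters, whereas ours counts separated pairs. The formula for $\cT$ resembles Dasgupta's cost for hierarchical clustering \cite{Da}. We also borrow four standard tools: the near-identity changes of variables of averaging theory \cite{SVM}, the concavity argument that excludes loops in branched transport \cite{BCM}, tree rotations (see e.g. \cite{HB}), and the convex clustering map \cite{HJBV}.

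\section{Fast swarm sphere models with controls}\label{sec:2}
In this section we solve a reduced first order problem for the speeds and then compare it with the second order model. We fix $A>0$ and assume $a,b\in[0,A]$. The letter $C$ denotes constants depending only on $N$, $\lambda$ and $A$. In particular, they do not depend on $d$, $T$ or the initial data.

\subsection{Reduced first order model}
For $\rho\in\R^N$ let $\Theta(\rho):=N^{-2}\#\{(i,j):\rho_i\ne\rho_j\}$. Given $\br\in\R^N$, we minimize over $\rho\in H^1(0,T;\R^N)$ and $w\in L^2(0,T;\R^N)$ the functional
\begin{equation}\label{red}
\cI_T(\rho,w):=\int_0^T\Big(\Theta(\rho)+\frac\lambda N\|w\|^2\Big)\dd t
\quad\text{subject to}\quad\dot\rho=-a\rho+w,\quad\rho(0)=\br.
\end{equation}

Label the particles so that $r_1\le\dots\le r_N$. A \emph{tree} $\tau$ is obtained by splitting $[N]$ into two nonempty intervals and repeating this until only singletons remain. Its \emph{nodes} are the $N-1$ splits $\nu=(L,R)$, with $L$ to the left of $R$. For $z\in\R^N$ we write $\bar z_L$ for the mean of $z$ over $L$, and we set
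\[
p_L:=\frac{|L|}N,\qquad\mu_\nu:=2p_Lp_R,\qquad y_\nu(z):=\sqrt{\frac{\lambda}{2(p_L+p_R)}}\,(\bar z_R-\bar z_L).
\]
Decomposing the variance at each split gives
\begin{equation}\label{haar}
\frac\lambda N\|z\|^2=\lambda\bar z_{[N]}^2+\sum_{\nu\in\tau}\mu_\nu y_\nu(z)^2.
\end{equation}
Hence the mean and the $y_\nu$, $\nu\in\tau$, are linear coordinates on $\R^N$. We also have $\sum_\nu\mu_\nu=1-1/N$ and $|y_\nu(z)|\le\sqrt{\lambda N}\|z\|_\infty$.

For $y\ge0$ define
\[
\psi(y):=2\int_0^y\big(\sqrt{1+a^2\eta^2}-a\eta\big)\dd\eta,\qquad t_*(y):=\int_0^y\frac{\dd\eta}{\sqrt{1+a^2\eta^2}}.
\]
If $a=0$, then $\psi(y)=2y$ and $t_*(y)=y$. For fixed $a>0$, we have $\psi(y)=a^{-1}\log y+O(1)$ as $y\to\infty$. In all cases $\psi$ is concave, $0<\psi'\le2$, and
\begin{equation}\label{hjb}
1+z^2+\psi'(y)(z-ay)=\big(z+\tfrac12\psi'(y)\big)^2\qquad\text{for all }z\in\R.
\end{equation}
Our formula is
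\begin{equation}\label{tree}
\cT_T(\br):=\min_\tau\sum_{\nu\in\tau}\mu_\nu\min\big\{T,\psi(y_\nu(\br))\big\}.
\end{equation}
It is nondecreasing in $T$, and $\cT_T(c\br)\le\cT_T(\br)$ for $c\in[0,1]$. Since sorting does not increase $\ell^\infty$ distances, we have
\begin{equation}\label{lip}
|\cT_T(\br)-\cT_T(\br')|\le2\sqrt{\lambda N}\,\|\br-\br'\|_\infty.
\end{equation}

We call a path $\rho$ \emph{sticky} if $\rho_i(t)=\rho_j(t)$ implies $\rho_i=\rho_j$ on $[t,T]$. We say that it \emph{merges along} $\tau$ at the times $t_\nu\in[0,T]$ if, for each node $\nu=(L,R)$ and all $i\in L$, $j\in R$, we have $\rho_i<\rho_j$ on $[0,t_\nu)$ and $\rho_i=\rho_j$ on $(t_\nu,T]$.

\begin{theorem}\label{reduced}
Let $T>0$ and $r_1\le\dots\le r_N$.
\begin{enumerate}
\item[(i)] If $h\geq0$, $\rho\in H^1$, $w\in L^2$, $\rho(0)=\br$ and $\|\dot\rho+a\rho-w\|_\infty\le ah$ a.e., then
\[
\cI_T(\rho,w)\ge\cT_T(\br)-2\sqrt{\lambda N}\,h.
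\]
\item[(ii)] The minimum in \eqref{red} equals $\cT_T(\br)$, and it is attained by a pair with $\|w(t)\|^2\le N/\lambda$.
\item[(iii)] Every minimizer is sticky and merges along a tree that is optimal in \eqref{tree}. If the optimal tree is unique and $\psi(y_\nu(\br))<T$ at all of its nodes, then the minimizer is unique and $t_\nu=t_*(y_\nu(\br))$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: making a path sticky.} Let $(\rho,w)$ be as in (i). We move forward in time, keeping a partition of $[N]$ into groups whose members share the same $(\rho_i,w_i)$ from the current time on. Initially the groups are singletons. Let $t_0$ be the first time at which two groups $G,G'$ have the same value of $\rho$. On $[t_0,T]$ we may let $G$ copy the path and control of $G'$, or let $G'$ copy those of $G$. Both modifications preserve the hypotheses of (i).

To compare them, place a mass $\eta\in[0,p_G+p_{G'}]$ on the path of $G$ and the mass $p_G+p_{G'}-\eta$ on the path of $G'$. The control cost is affine in $\eta$. The function $\Theta$ is one minus the sum of the squared masses of the distinct values. It is therefore concave in $\eta$, and strictly concave whenever the two paths differ. The original pair corresponds to $\eta=p_G$ and the modifications to the endpoints. So one modification does not increase $\cI_T$, and it strictly decreases $\cI_T$ unless the two paths already agree on $[t_0,T]$.

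We make this modification and unite $G$ and $G'$. After at most $N-1$ steps the path is sticky. The cost has strictly decreased unless the original path was sticky.

\emph{Step 2: proof of (i).} We may now assume that $\rho$ is sticky, so that $\rho_1\le\dots\le\rho_N$ at all times. To each $k<N$ assign the first time at which $\rho_k=\rho_{k+1}$, or $T$ if there is none. Build $\tau$ by splitting each interval between neighbours with the largest assigned time, and call this time $t_\nu$. Then $\rho$ merges along $\tau$. With $z_\nu:=y_\nu(w)$, identity \eqref{haar} gives
\begin{equation}\label{split}
\cI_T(\rho,w)=\lambda\int_0^T\bar w_{[N]}^2\,\dd t+\sum_{\nu\in\tau}\mu_\nu\Big(t_\nu+\int_0^Tz_\nu^2\,\dd t\Big).
\end{equation}
If $t_\nu=T$, the bracket is at least $T$. Otherwise put $h'=\sqrt{\lambda N}h$ and $y=y_\nu(\rho)+h'\ge0$. Then $\dot y\ge z_\nu-ay$ and $y(t_\nu)=h'$. By \eqref{hjb} we have $\frac{\dd}{\dd t}\psi(y)\ge-1-z_\nu^2$, so the bracket is at least
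\[
\psi(y_\nu(\br)+h')-\psi(h')\ge\psi(y_\nu(\br))-2h'.
\]
This proves (i).

\emph{Step 3: ordering the nodes.} Call a tree \emph{monotone} if $y_{\nu'}(\br)\le y_\nu(\br)$ whenever $\nu'$ is a child of $\nu$. Let $f$ be concave and strictly increasing on $[0,\infty)$. We claim that every tree minimizing $\sum_\nu\mu_\nu f(y_\nu(\br))$ is monotone.

Suppose it is not. Up to reflection, there are consecutive intervals $I_1,I_2,I_3$, of masses $p_1,p_2,p_3$, such that $(I_1,I_2)$ and $(I_1\cup I_2,I_3)$ are nodes with values $y_1>y_2$. Replace these two nodes by $(I_2,I_3)$ and $(I_1,I_2\cup I_3)$, with values $y_3$ and $y_4$. No other node changes, so it suffices to prove
\begin{equation}\label{rot}
p_2p_3f(y_3)+p_1(p_2+p_3)f(y_4)<p_1p_2f(y_1)+(p_1+p_2)p_3f(y_2).
\end{equation}
Let $p=p_1+p_2+p_3$, and let $g,g'\ge0$ be the differences of the consecutive means of $\br$ over $I_1,I_2,I_3$, multiplied by $\sqrt{\lambda/2}$. Then
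\[
y_2=\frac1{\sqrt p}\Big(g'+\frac{p_1g}{p_1+p_2}\Big),\qquad y_3=\frac{g'}{\sqrt{p_2+p_3}},\qquad y_4=\frac1{\sqrt p}\Big(g+\frac{p_3g'}{p_2+p_3}\Big),
\]
and hence
\[
(p_1+p_2)y_2-p_1y_4=p_2\sqrt{\frac p{p_2+p_3}}\,y_3\ge p_2y_3.
\]
Concavity and monotonicity give $p_2f(y_3)+p_1f(y_4)\le(p_1+p_2)f(y_2)$. If $y_4<y_1$, we multiply this by $p_3$ and add $p_1p_2f(y_4)<p_1p_2f(y_1)$ to obtain \eqref{rot}.

Now let $y_4\ge y_1$. The two sides of \eqref{rot} agree when $f$ is replaced by a constant. By \eqref{haar}, they also agree when $f(y)$ is replaced by $y^2$. The latter equality reads
\[
p_2p_3(y_3^2-y_2^2)=p_1p_2(y_1^2-y_4^2)+p_1p_3(y_2^2-y_4^2),
\]
and its right side is negative. Thus $y_3<y_2<y_1\le y_4$. The function $\eta\mapsto f(\sqrt\eta)$ is strictly concave, so it lies above its chord over $[y_3^2,y_4^2]$, strictly so at $y_2^2$. For the chord the two sides of \eqref{rot} agree. This proves \eqref{rot} and the claim.

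Apply the claim to $f(y)=\min\{T,\psi(y)\}+\delta y$ and let $\delta\downarrow0$. As there are finitely many trees, some optimal tree $\tau$ in \eqref{tree} is monotone.

\emph{Step 4: proof of (ii) and (iii).} We define $w$ in the coordinates of this tree, with $\bar w_{[N]}=0$. Call $\nu$ active if $\psi(y_\nu(\br))\le T$. At inactive nodes take $z_\nu=0$. At active nodes take $z_\nu=-\frac12\psi'(y_\nu(\rho))$ until $y_\nu(\rho)$ vanishes, and $z_\nu=0$ afterwards. Then $y=y_\nu(\rho)$ solves $\dot y=-\sqrt{1+a^2y^2}$ until it reaches zero at $t_\nu=t_*(y_\nu(\br))$. By \eqref{hjb},
\[
t_\nu+\int_0^{t_\nu}z_\nu^2\,\dd t=\psi(y_\nu(\br))\le T.
\]
By monotonicity, all descendants of an active node $(L,R)$ are active and reach zero no later than it does. So $\rho_i=\rho_j$ on $[t_\nu,T]$ for $i,j\in L\cup R$. The pairs separated by $\nu$ therefore contribute at most $\mu_\nu t_\nu$ to $\int_0^T\Theta$ if $\nu$ is active, and at most $\mu_\nu T$ otherwise. With \eqref{haar} this gives $\cI_T(\rho,w)\le\cT_T(\br)$, and equality follows from (i). Since $|z_\nu|\le1$, we also have $\|w\|^2\le N/\lambda$. This proves (ii).

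Steps 1 and 2 with $h=0$ now show that every minimizer is sticky and merges along an optimal tree. They also show that $\bar w_{[N]}=0$ and that each bracket in \eqref{split} equals $\min\{T,\psi(y_\nu(\br))\}$. If this value is less than $T$, then $t_\nu<T$, and \eqref{hjb} forces $z_\nu$ to be the control just defined. This proves (iii).
\end{proof}

\subsection{Second order model}
The vector field in \eqref{sys} is tangent to $(T\bbs^{d-1})^N$. Since $\la x_i,v_i\ra=0$, we have
\begin{equation}\label{speed}
\Big|\frac{\dd}{\dd t}\|v_i\|+a\|v_i\|\Big|\le b+\|u_i\|\quad\text{a.e.}
\end{equation}
So solutions exist on $[0,T]$, and \eqref{cost} makes sense for all data.

We say that the data \emph{lie on a great circle} if all $x_i^0,v_i^0$ belong to one two-dimensional subspace. This is automatic for $d=2$. For controls tangent to that circle, regarded as scalars, \eqref{sys} becomes
\begin{equation}\label{circle}
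\ddot\theta_i+a\dot\theta_i=\frac bN\sum_j\sin(\theta_j-\theta_i)+u_i.
\end{equation}

The next theorem associates a path of the reduced model with any controlled trajectory of bounded cost. It makes no assumption on how often the speeds meet or cross.

\begin{theorem}\label{average}
Let $K\ge1$, $T\le K^2$ and $\cJ_T(\bu)\le K^2$. There exist $\rho\in H^1(0,T;\R^N)$ and $w\in L^2(0,T;\R^N)$ such that, for all $i,j\in[N]$ and all intervals $I\subset[0,T]$,
\begin{gather}
\big|\rho_i-\|v_i\|\big|\le CK,\qquad|\dot\rho_i+a\rho_i-w_i|\le CaK\quad\text{a.e.},\label{av1}\\
\int_0^T\|w\|^2\dd t\le\int_0^T\|\bu\|^2\dd t+CK,\label{av2}\\
\int_I\mathbf 1_{\{\rho_i\ne\rho_j\}}\dd t\le\int_I\big(1-\la x_i,x_j\ra\big)\dd t+CK.\label{av3}
\end{gather}
If $d=2$, the same statement holds with $\dot\theta_i$ in place of $\|v_i\|$.
\end{theorem}

\begin{proof}
\emph{Step 1: oscillating terms.} We use the notation
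\[
s_i:=\sqrt{K^2+\|v_i\|^2},\qquad\sigma_i:=\frac{v_i}{s_i},\qquad\omega_{ij}:=\frac{s_i}{s_i+s_j},
\]
\[
c_{ij}:=\la x_i,x_j\ra,\qquad k_{ij}:=\la\sigma_i,x_j\ra,
\]
and the vector fields
\[
X:=\sum_i\big(v_i\cdot\nabla_{x_i}-\|v_i\|^2x_i\cdot\nabla_{v_i}\big),\qquad E:=\sum_iv_i\cdot\nabla_{v_i}.
\]
All identities and bounds below are evaluated on $(T\bbs^{d-1})^N$, where $Xs_i=0$. Along a trajectory, every smooth function $f(x,v)$ satisfies
\begin{equation}\label{chain}
\frac{\dd f}{\dd t}=Xf-aEf+\sum_i\la P_i(b\bar x+u_i),\nabla_{v_i}f\ra.
\end{equation}
Direct differentiation gives
\begin{equation}\label{wronsk}
\begin{aligned}
X\big(\la x_i,v_j\ra-\la v_i,x_j\ra\big)&=\big(\|v_i\|^2-\|v_j\|^2\big)c_{ij},\\
X\big(\|v_i\|^2c_{ij}+\la v_i,v_j\ra\big)&=\big(\|v_i\|^2-\|v_j\|^2\big)\la v_i,x_j\ra,
\end{aligned}
\end{equation}
and $Xc_{ij}=s_ik_{ij}+s_jk_{ji}$. Since $\|v_i\|^2-\|v_j\|^2=s_i^2-s_j^2$, the functions
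\[
\Lambda_{ij}:=\omega_{ji}k_{ji}-\omega_{ij}k_{ij},\qquad\Gamma_{ij}:=\omega_{ij}\|\sigma_i\|^2c_{ij}+\omega_{ji}\la\sigma_i,\sigma_j\ra
\]
satisfy
\[
X\Lambda_{ij}=(s_i-s_j)c_{ij},\quad X\Gamma_{ij}=(s_i-s_j)k_{ij},\quad X(c_{ij}-\Gamma_{ji})=s_i(k_{ij}+k_{ji}).
\]
Fix a smooth even function $\chi:\R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$. Put $\chi_{ij}:=\chi((s_i-s_j)/K)$ and
\[
Q_{ij}:=\frac{\chi_{ij}\Lambda_{ij}}{s_i-s_j},\qquad H_{ij}:=\frac{\chi_{ij}\Gamma_{ij}}{s_i-s_j}+\frac{(1-\chi_{ij})(c_{ij}-\Gamma_{ji})}{2s_i},
\]
where $\chi_{ij}/(s_i-s_j)$ is read as zero when $s_i=s_j$. Then
\begin{equation}\label{homol}
XQ_{ij}=\chi_{ij}c_{ij},\qquad k_{ij}-XH_{ij}=\tfrac12(1-\chi_{ij})(k_{ij}-k_{ji})=:B_{ij}.
\end{equation}
Notice that $B_{ij}=-B_{ji}$, and that $B_{ij}=0$ when $|s_i-s_j|\ge2K$.

Call $f$ \emph{tame} if $|f|+|Ef|+\|\nabla_vf\|\le C$. Sums and products of tame functions are tame. The derivative of $\sigma_i$ with respect to $v_i$ has operator norm at most $1/s_i$, so $c_{ij}$, $k_{ij}$ and $\la\sigma_i,\sigma_j\ra$ are tame. From $\|\nabla_vs_i\|\le1$, $Es_i=s_i-K^2/s_i$ and $s_i\ge K\ge1$, we see that $K/s_i$ and $\omega_{ij}$ are tame. Moreover,
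\[
|E(s_i-s_j)|=|s_i-s_j|\Big(1+\frac{K^2}{s_is_j}\Big)\le2|s_i-s_j|.
\]
Thus $g((s_i-s_j)/K)$ is tame for each fixed $g$ such that $g(\eta)$, $g'(\eta)$ and $\eta g'(\eta)$ are bounded. This applies to $\chi(\eta)$ and to $\chi(\eta)/\eta$. Hence $KQ_{ij}$ and $KH_{ij}$ are tame, and \eqref{chain} yields
\begin{equation}\label{small}
|f|\le\frac CK,\qquad\Big|\frac{\dd f}{\dd t}-Xf\Big|\le\frac CK(1+\|\bu\|)\qquad\text{for }f=Q_{ij},H_{ij}.
\end{equation}
The hypotheses give $\int_0^T(1+\|\bu\|^2)\dd t\le CK^2$, so $|\int_I\chi_{ij}c_{ij}\,\dd t|\le CK$. Since $1-c_{ij}\ge\chi_{ij}(1-c_{ij})$, we obtain
\begin{equation}\label{chi}
\int_I\chi_{ij}\,\dd t\le\int_I(1-c_{ij})\dd t+CK.
\end{equation}

Next, \eqref{sys} gives $\dot s_i=-a(s_i-K^2/s_i)+\frac bN\sum_jk_{ij}+\la\sigma_i,u_i\ra$. Define the corrected speeds $\tilde s_i:=s_i-\frac bN\sum_jH_{ij}$. By \eqref{homol} and \eqref{small}, we have $|\tilde s_i-s_i|\le C_1$ with $C_1=C_1(N,A)$, and
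\begin{equation}\label{corr}
\frac{\dd\tilde s_i}{\dd t}=-a\Big(s_i-\frac{K^2}{s_i}\Big)+\frac bN\sum_jB_{ij}+\tilde w_i,\qquad|\tilde w_i|\le\|u_i\|+\frac CK(1+\|\bu\|).
\end{equation}

\emph{Step 2: collapsing nearby speeds.} Let $M:=K+C_1$ and
\[
\rho(t):=\operatorname*{argmin}_{z\in\R^N}\Big\{\frac12\|z-\tilde s(t)\|^2+M\sum_{i<j}|z_i-z_j|\Big\}.
\]
The proximal map of a convex function is $1$-Lipschitz, so $\rho\in H^1$. The optimality condition is
\begin{equation}\label{prox}
\tilde s_i=\rho_i+M\sum_j\epsilon_{ij},
\end{equation}
where $\epsilon_{ij}=-\epsilon_{ji}\in[-1,1]$, and $\epsilon_{ij}=1$ if $\rho_i>\rho_j$. In particular $|\rho_i-s_i|\le CK$, which gives the first bound in \eqref{av1}.

If $\rho_i>\rho_j$, then for each $l\neq i,j$ either $\epsilon_{il}=1$ or $\epsilon_{jl}=-1$. Hence $\epsilon_{il}\ge\epsilon_{jl}$, and \eqref{prox} gives $\tilde s_i-\tilde s_j>2M$. It follows that $s_i-s_j>2K$. Thus
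\begin{equation}\label{sep}
\rho_i\ne\rho_j\quad\Longrightarrow\quad\chi_{ij}=1\ \text{ and }\ B_{ij}=0.
\end{equation}
Together with \eqref{chi}, this proves \eqref{av3}.

Partition $[0,T]$ into the finitely many measurable sets on which the signs of all $\rho_i-\rho_j$ are fixed. On one such set, let $G=\{j:\rho_j=\rho_i\}$. Averaging \eqref{prox} over $G$ shows that $\rho_i$ differs from the mean of $\tilde s$ over $G$ by a constant. The derivatives of these two functions therefore agree a.e. on that set. By \eqref{sep} and antisymmetry,
\[
\sum_{j\in G}\sum_{l\in[N]}B_{jl}=\sum_{j,l\in G}B_{jl}=0.
\]
So the coupling disappears when \eqref{corr} is averaged over $G$. Let $w_i$ be the mean of $\tilde w$ over $G$. Since $|s_j-K^2/s_j-\rho_i|\le CK$ for $j\in G$, we obtain the second bound in \eqref{av1}. Finally,
\[
\|w\|^2\le\|\tilde w\|^2\le\|\bu\|^2+\frac CK(1+\|\bu\|^2),
\]
which integrates to \eqref{av2}.

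\emph{Step 3: signed velocities.} For $d=2$, only the tangential part of the control acts, so we may use \eqref{circle}. Take $s_i=\dot\theta_i$, $X=\sum_is_i\partial_{\theta_i}$ and $E=\sum_is_i\partial_{s_i}$, and set
\[
k_{ij}=\sin(\theta_j-\theta_i),\qquad\Lambda_{ij}=k_{ji},\qquad\Gamma_{ij}=c_{ij}=\cos(\theta_j-\theta_i).
\]
Omit the second term of $H_{ij}$. Since $k_{ij}+k_{ji}=0$, the identities \eqref{homol} still hold. So does \eqref{small}, with derivatives in $s$ replacing those in $v$. Equation \eqref{corr} holds without the term $K^2/s_i$, and Step 2 is unchanged.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
There is a constant $C=C(N,\lambda,A)$ such that the following hold for all $d\ge2$, $T>0$ and $a,b\in[0,A]$.
\begin{enumerate}
\item[(i)] For all initial data, with $r_i=\|v_i^0\|$,
\[
\cV_T\ge\cT_T(\br)-C\sqrt{1+\cT_T(\br)}.
\]
If $d=2$, this also holds with $r_i=\dot\theta_i(0)$.
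\item[(ii)] For all initial data on a great circle, with $r_i=\dot\theta_i(0)$,
\[
\cV_T\le\cT_T(\br)+C\sqrt{1+\cT_T(\br)}.
\]
\end{enumerate}
In particular, with $r_i=\dot\theta_i(0)$, both bounds hold for all data if $d=2$, and for all data on a great circle with $r_1,\dots,r_N\ge0$ if $d\ge3$.
\end{theorem}

\begin{proof}
Write $\cT=\cT_T(\br)$.

(i) Let $K^2=1+N^2\cT$ and $T'=\min\{T,K^2\}$. We first check that $\cT_{T'}(\br)\ge\cT$, for which we may assume $T'=K^2$. A tree having a node with $\psi(y_\nu(\br))\ge T'$ has value at least $2K^2/N^2>\cT$ for the horizon $T'$. Every other tree has the same value for both horizons.

If $\cJ_T(\bu)>K^2$, then $\cJ_T(\bu)>\cT$. Otherwise we apply Theorem \ref{average} on $[0,T']$, followed by Theorem \ref{reduced}(i) with $h=CK$ and by \eqref{lip}. This gives
\[
\cJ_T(\bu)\ge\cI_{T'}(\rho,w)-CK\ge\cT_{T'}(\rho(0))-CK\ge\cT-CK.
\]

(ii) We work with \eqref{circle}. Group together the particles that have the same initial position and velocity, and argue by induction on the number of groups, for all horizons at once. The constant may increase at each of the at most $N-1$ steps. With one group, the zero control has zero cost.

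Suppose there are at least two groups. Let $K=K_0\sqrt{1+\cT}$, where $K_0\ge1$ will be chosen below. Let $(\rho,w)$ be the minimizer from Theorem \ref{reduced}(ii). It is sticky, so members of a group have the same $\rho_i$ and $w_i$. Let $t_1$ be the first time at which $|\rho_i-\rho_j|\le3K$ for some $i,j$ in different groups, or $t_1=T$ if there is none. Before $t_1$ we have $\Theta(\rho)\ge N^{-2}$, and hence $t_1\le N^2\cT\le N^2K^2$.

On $[0,t_1]$ we apply the control $u_i=w_i$, under which each group stays together. The errors $e_i=\dot\theta_i-\rho_i$ satisfy
\[
e_i(t)=\frac bN\sum_j\int_0^te^{-a(t-t')}\sin\big(\theta_j(t')-\theta_i(t')\big)\dd t'.
\]
Suppose that $0<t\le t_1$ and $\max_i|e_i|\le K$ on $[0,t]$. For $i,j$ in different groups, $\phi=\theta_j-\theta_i$ then satisfies $|\dot\phi|\ge K$ and $|\ddot\phi|\le a|\dot\phi|+C$. For $c\in\{0,a\}$, integration by parts gives
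\begin{equation}\label{parts}
\Big|\int_0^te^{-c(t-t')}e^{\mathrm i\phi(t')}\dd t'\Big|\le\frac2K+\int_0^te^{-c(t-t')}\Big(\frac{c+a}K+\frac C{K^2}\Big)\dd t'.
\end{equation}
For $c=a$ the right side is at most $4+CN^2$. So $\max_i|e_i|\le C_2$, with $C_2$ independent of $K_0$. Choosing $K_0=1+C_2$, we conclude by continuity that $\max_i|e_i|\le K$ on all of $[0,t_1]$. For $c=0$ the right side of \eqref{parts} is at most $CK$. The cost incurred on $[0,t_1]$ is therefore at most $\cI_{t_1}(\rho,w)+CK$.

If $T-t_1\le K$, we finish with the zero control, which costs at most $K$ because $D\le1$. Otherwise let $G,G'$ be two groups whose values of $\rho(t_1)$ differ by at most $3K$. We join them during $[t_1,t_2]$, where $t_2=t_1+K$. For the particles outside $G'$ we cancel the coupling, so that $\ddot\theta_i+a\dot\theta_i=0$. The phase $\phi$ of $G'$ relative to $G$ has $|\dot\phi(t_1)|\le5K$, and we prescribe
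\[
\dot\phi(t_1+t)=\dot\phi(t_1)e^{-at}\Big(1-\frac tK\Big)+\delta\beta(t),\qquad0\le t\le K.
\]
Here $\beta$ is a fixed smooth function with support in $(0,1)$ and integral one, and $\delta\in[0,2\pi)$ is chosen so that $\phi(t_2)\in2\pi\mathbb Z$. Then $|\ddot\phi+a\dot\phi|\le C$. All controls are thus bounded by $C$, and this stage costs at most $CK$.

At time $t_2$ there are fewer groups, and $\|\dot\theta(t_2)-e^{-aK}\rho(t_1)\|_\infty\le4K$. We use \eqref{lip}, the monotonicity properties of \eqref{tree}, and Theorem \ref{reduced}(i) on $[t_1,T]$ to get
\[
\cT':=\cT_{T-t_2}(\dot\theta(t_2))\le\cT_{T-t_1}(\rho(t_1))+CK\le\cT-\cI_{t_1}(\rho,w)+CK.
\]
In particular $\sqrt{1+\cT'}\le CK$. By the induction hypothesis, the optimal cost on $[t_2,T]$ is at most $\cT'+CK$. Adding the three stages gives $\cV_T\le\cT+CK$, which completes the proof.
\end{proof}

Every list of speeds can be realized on a great circle with a common direction of travel. Hence no lower bound in terms of the initial speeds alone can improve on Theorem \ref{main}(i) by more than $O(\sqrt{1+\cT})$.

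\section{Algorithm and examples}\label{sec:3}
In this section, we evaluate \eqref{tree} and describe the optimal trajectories in two regimes. We call $\bu$ \emph{almost optimal} if $\cJ_T(\bu)\le\cV_T+1$. Such controls always exist, and they include all optimal controls.

Although there are exponentially many trees, the contribution of a node depends only on its two intervals. The usual dynamic programming over intervals, given in Algorithm \ref{alg}, therefore computes $\cT_T(\br)$ with $O(N^3)$ arithmetic operations and evaluations of square roots and of $\psi$.

\begin{algorithm}
\caption{Evaluation of $\cT_T(\br)$}\label{alg}
\begin{algorithmic}
\Require $r_1\le\dots\le r_N$, $a$, $\lambda$, $T$.
\State Compute the partial sums of $\br$ and set $F(i,i)=0$ for $i\in[N]$;
\For{all $i<j$, in order of increasing $j-i$}
\State 1) For $i\le k<j$, let $\nu_k=(\{i,\dots,k\},\{k+1,\dots,j\})$;
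\State 2) Set $F(i,j)=\min_k\big[F(i,k)+F(k+1,j)+\mu_{\nu_k}\min\{T,\psi(y_{\nu_k}(\br))\}\big]$;
\EndFor
\State \Return $F(1,N)$.
\end{algorithmic}
\end{algorithm}

\subsection{Second order model with weak friction}
We first let the speeds be of order $V$ and the friction $a$ be $O(1/V)$. This covers $\gamma=0$, as well as fixed $\gamma>0$ with a mass at least of order $V$. Writing $\cT^a_T$ to display the friction, we have
\begin{equation}\label{scale}
\cT^a_{SV}(V\br)=V\,\cT_S^{aV}(\br).
\end{equation}

\begin{theorem}\label{limit}
Fix $N,d,\lambda$, $S>0$ and $0\le r_1\le\dots\le r_N$. Let $V\to\infty$ along a sequence, with $aV\to\alpha\in[0,\infty)$, $b$ bounded and $T=SV$. Take initial data on a great circle with $\dot\theta_i(0)=Vr_i$ and arbitrary positions, and take almost optimal controls. Then $\cV_T/V\to\cT_S^\alpha(\br)$. Along a subsequence,
\begin{gather*}
V^{-1}\|v_i(Vt)\|\to\rho_i(t)\quad\text{uniformly on }[0,S],\\
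\la x_i(Vt),x_j(Vt)\ra\overset{*}{\rightharpoonup}\mathbf 1_{\{\rho_i(t)=\rho_j(t)\}}\quad\text{in }L^\infty(0,S),
\end{gather*}
where $\rho$ minimizes \eqref{red} with friction $\alpha$ and horizon $S$. In particular, $\rho$ merges along an optimal tree.
\end{theorem}

\begin{proof}
Theorem \ref{main}, \eqref{scale} and the continuity of \eqref{tree} in the friction show that $\cV_T/V$ and $\cJ_T(\bu)/V$ tend to $\cT_S^\alpha(\br)$. Since $\cJ_T(\bu)\le\cJ_T(0)+1\le T+1$, Theorem \ref{average} applies with $K^2=SV+1$. Denote the resulting pair by $(\hat\rho,\hat w)$, and put $\rho^V(t)=\hat\rho(Vt)/V$ and $w^V(t)=\hat w(Vt)$. Then $w^V$ is bounded in $L^2(0,S)$, and
\[
\big|\rho_i^V(t)-V^{-1}\|v_i(Vt)\|\big|\le\frac{CK}V\to0,\qquad\|\dot\rho^V+aV\rho^V-w^V\|_\infty\le CaK\to0.
\]
Thus $\rho^V$ is bounded in $H^1$. Along a subsequence, $\rho^V\to\rho$ uniformly and $w^V\rightharpoonup w$ in $L^2$, with $\dot\rho=-\alpha\rho+w$ and $\rho(0)=\br$.

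We now use \eqref{av2} with the weak lower semicontinuity of the norm, and \eqref{av3} with Fatou's lemma. For every interval $I\subset[0,S]$ they give
\begin{align*}
\int_0^S\|w\|^2\dd t&\le\liminf\int_0^S\|\bu(Vt)\|^2\dd t,\\
\int_I\mathbf 1_{\{\rho_i\ne\rho_j\}}\dd t&\le\liminf\int_I\big(1-\la x_i(Vt),x_j(Vt)\ra\big)\dd t.
\end{align*}
Fix $t_0\in[0,S]$ and add these inequalities, with the weights of \eqref{cost}, for all pairs and for $I=[0,t_0]$ and $I=[t_0,S]$. The left sides add up to $\cI_S(\rho,w)\ge\cT_S^\alpha(\br)$. The integrals on the right add up to $\cJ_T(\bu)/V$, which tends to $\cT_S^\alpha(\br)$. Hence $(\rho,w)$ is a minimizer, and each integral on the right converges to the corresponding left side. As $t_0$ is arbitrary and $|\la x_i,x_j\ra|\le1$, the weak-$*$ convergence follows.
\end{proof}

For equally spaced speeds and negligible friction the limit can be found explicitly.

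\begin{theorem}\label{dyadic}
In Theorem \ref{limit}, let $N=2^n$, $r_i=i/N$, $\alpha=0$ and $S>\sqrt{\lambda/2}$. Then
\[
\lim_{V\to\infty}\frac{\cV_T}V=\frac{\sqrt\lambda}{2\sqrt2-1}\big(1-N^{-3/2}\big).
\]
The limit path is unique, and its consecutive blocks of $2^k$ particles form at the times
\[
t_k=\sqrt{\frac{2^k\lambda}{8N}},\qquad k=1,\dots,n.
\]
With $t_0:=0$ and $t_{n+1}:=S$, the variance $D(Vt)$ converges weakly-$*$ to the step function equal to $1-2^k/N$ on $(t_k,t_{k+1})$, $k=0,\dots,n$.
\end{theorem}

\begin{proof}
At a node $\nu=(L,R)$ of total mass $p=p_L+p_R$ we have $\bar r_R-\bar r_L=p/2$. Hence $y_\nu(\br)=\sqrt{\lambda p/8}$ and $\psi(y_\nu(\br))=\sqrt{\lambda p/2}<S$, which gives
\[
\cT_S^0(\br)=\sqrt{2\lambda}\,\min_\tau\sum_{\nu\in\tau}p_Lp_R\sqrt{p_L+p_R}.
\]
For $q\in(0,1)$ put $\zeta=\sqrt q+\sqrt{1-q}\in(1,\sqrt2]$ and $\eta=\sqrt{q(1-q)}=(\zeta^2-1)/2$. Then $q^{5/2}+(1-q)^{5/2}=\zeta(1-\eta-\eta^2)$, so
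\[
\frac{1-q^{5/2}-(1-q)^{5/2}}{q(1-q)}=\zeta+\frac{2(\zeta+2)}{(\zeta+1)^2}.
\]
The right side has derivative $1-2(\zeta+3)/(\zeta+1)^3$, which is positive for $\zeta>1$. Its value at $\zeta=\sqrt2$ is $4-\sqrt2$. Taking $q=p_L/p$, we obtain
\[
(4-\sqrt2)\,p_Lp_R\sqrt p\ge p^{5/2}-p_L^{5/2}-p_R^{5/2},
\]
with equality exactly when $p_L=p_R$. Over any tree the right sides telescope to $1-N^{-3/2}$. So the tree that halves every interval is the unique optimal tree, and it has the stated value. The remaining assertions follow from Theorem \ref{reduced}(iii) and Theorem \ref{limit}.
\end{proof}

In this example the optimal control joins the particles in pairs, then in groups of four, and so on. The limiting variance stays at least $1/2$ until the last merger, which corresponds to the original time $V\sqrt{\lambda/8}$.

\subsection{Second order model with fixed friction}
Now we keep all parameters fixed, with $\gamma>0$. This includes the parameters $N=20$, $d=3$, $m=\gamma=1$, $\kappa=0.5$ and $\lambda=0.1$ of the simulations in \cite{HP}. The data need not lie on a great circle.

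\begin{theorem}\label{fixed}
Fix $N,d,\lambda,b$ and $a>0$. Fix positions $x_i^0$ and tangent vectors $\xi_i\in T_{x_i^0}\bbs^{d-1}$ of pairwise distinct lengths. For $V\ge2$ let $v_i^0=V\xi_i$, $t_V=a^{-1}\log V$ and $T\ge t_V$. There is a constant $C$, independent of $V$ and $T$, such that
\[
\Big|\cV_T-\Big(1-\frac1N\Big)t_V\Big|\le C.
\]
Moreover, the zero control and every almost optimal control satisfy
\[
\|\bu\|_{L^2}\le C,\qquad\Big|\int_0^tD\,\dd t'-\Big(1-\frac1N\Big)t\Big|\le C\quad\text{for all }t\in[0,t_V].
\]
\end{theorem}

\begin{proof}
In this proof, constants may depend on all the fixed quantities. Let $\bu$ be any control and $U=\|\bu\|_{L^2}$. By \eqref{speed},
\begin{equation}\label{decay}
\Big|\|v_i(t)\|-e^{a(t_V-t)}\|\xi_i\|\Big|\le\frac ba+\frac U{\sqrt{2a}}.
\end{equation}
So there are $c>0$ and $C_3\ge1$ such that, for $i\ne j$,
\[
\delta(t):=\big|\|v_i(t)\|-\|v_j(t)\|\big|\ge ce^{a(t_V-t)}\quad\text{as long as}\quad e^{a(t_V-t)}\ge C_3(1+U).
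\]
On this time interval consider
\[
Q:=\frac{\la x_i,v_j\ra-\la v_i,x_j\ra}{\|v_i\|^2-\|v_j\|^2}.
\]
By \eqref{wronsk}, $XQ=\la x_i,x_j\ra$. Also $|Q|\le1/\delta$, $EQ=-Q$, and the gradients of $Q$ in $v_i$ and $v_j$ have norm at most $3/\delta^2$. For $t$ in this interval, \eqref{chain} and the Cauchy--Schwarz inequality therefore give
\begin{align*}
\Big|\int_0^t\la x_i,x_j\ra\dd t'\Big|&\le C+C\int_0^t\Big(e^{-a(t_V-t')}+\|\bu\|e^{-2a(t_V-t')}\Big)\dd t'\\
&\le C+\frac{CU}{(1+U)^2}\le C.
\end{align*}
The rest of $[0,t_V]$ has length at most $C\log(2+U)$. Since $D=1-\frac1N-N^{-2}\sum_{i\ne j}\la x_i,x_j\ra$, we conclude that
\begin{equation}\label{logU}
\Big|\int_0^tD\,\dd t'-\Big(1-\frac1N\Big)t\Big|\le C\log(2+U),\qquad0\le t\le t_V.
\end{equation}

For an upper bound on $\cV_T$, use the zero control up to time $t_V$. By \eqref{decay} all speeds are then at most $C$. With bounded controls we can stop each particle along its geodesic in one unit of time, and bring all particles to rest at a common point in one more. No cost arises afterwards. Restricting this control to $[0,T]$ and using \eqref{logU} for the zero control gives $\cV_T\le(1-1/N)t_V+C$.

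If $\bu$ is almost optimal, this bound and \eqref{logU} imply $\lambda U^2/N\le C+C\log(2+U)$. Hence $U\le C$, and the remaining assertions follow from \eqref{logU}.
\end{proof}

For these data \eqref{tree} equals $(1-1/N)t_V+O(1)$, because $\psi(y)=a^{-1}\log y+O(1)$ and $\sum_\nu\mu_\nu=1-1/N$. So with fixed friction and distinct speeds, the formula gives the optimal cost up to $O(1)$ in every dimension. Theorem \ref{fixed} also limits the acceleration observed in \cite{HP}: up to the time $(m/\gamma)\log V$, the integrated variances of the optimally controlled swarm and of the control-free swarm differ by a bounded amount.

\begin{thebibliography}{99}

\bibitem{BBCK} R. Bailo, M. Bongini, J. A. Carrillo, and D. Kalise. Optimal consensus control of the Cucker--Smale model. \emph{IFAC-PapersOnLine}, 51(13):1--6, 2018.

\bibitem{BCM} M. Bernot, V. Caselles, and J.-M. Morel. \emph{Optimal Transportation Networks}. Lecture Notes in Mathematics 1955. Springer, 2009.

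\bibitem{BP} A. Bombrun and J.-B. Pomet. The averaged control system of fast oscillating control systems. arXiv:1112.0983.

\bibitem{CFPT} M. Caponigro, M. Fornasier, B. Piccoli, and E. Tr\'elat. Sparse stabilization and optimal control of the Cucker--Smale model. \emph{Math. Control Relat. Fields}, 3(4):447--466, 2013.

\bibitem{CWZ} L. Chen, Y. Wang, and V. Zhidkova. Optimal control for Kuramoto model: from many-particle Liouville equation to diffusive mean-field problem. arXiv:2504.09425.

\bibitem{Da} S. Dasgupta. A cost function for similarity-based hierarchical clustering. arXiv:1510.05043.

\bibitem{DCP} L. Dell'Elce, J.-B. Caillau, and J.-B. Pomet. Considerations on two-phase averaging of time-optimal control systems. Preprint hal-01793704.

\bibitem{FO} A. Fedorov and A. Ovseevich. Asymptotic control theory for a system of linear oscillators. arXiv:1308.6090.

\bibitem{Go} M. Goldman. Self-similar minimizers of a branched transport functional. arXiv:1704.05342.

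\bibitem{HK} S.-Y. Ha and D. Kim. A second-order particle swarm model on a sphere and emergent dynamics. \emph{SIAM J. Appl. Dyn. Syst.}, 18(1):80--116, 2019.

\bibitem{HZ} M. Herty and Y. Zhou. Exponential turnpike property for particle systems and mean-field limit. arXiv:2406.17127.

\bibitem{HJBV} T. D. Hocking, A. Joulin, F. Bach, and J.-P. Vert. Clusterpath: an algorithm for clustering using convex fusion penalties. In \emph{Proc. 28th International Conference on Machine Learning}, 2011.

\bibitem{HB} S. H{\o}gemo, B. Bergougnoux, U. Brandes, C. Paul, and J. A. Telle. On Dasgupta's hierarchical clustering objective and its relation to other graph parameters. arXiv:2105.12093.

\bibitem{HP} H. Huang and H. Park. Optimal consensus control models on the sphere. arXiv:2208.05281.

\bibitem{JK} J. Jung and D. Kim. Optimal control of diffusive mean-field models for swarming particles on the sphere. arXiv:2606.28886.

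\bibitem{Lo} M. Lohe. Non-Abelian Kuramoto models and synchronization. \emph{J. Phys. A}, 42(39):395101, 2009.

\bibitem{OK} K. P. O'Keeffe. Learning to synchronize in minimum time. arXiv:2608.10354.

\bibitem{SVM} J. A. Sanders, F. Verhulst, and J. Murdock. \emph{Averaging Methods in Nonlinear Dynamical Systems}. Springer, second edition, 2007.

\end{thebibliography}

\end{document}
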